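# How Much Does Width Cost a Typical Interpolator? Tight Sample Complexity for ReLU Networks with Narrow Teachers

Claude

*Autonomous unpublished manuscript*

## Abstract

**Background.** A uniformly random quantized network that fits the training set generalizes if the labels come from a narrow teacher (Buzaglo et al., 2024). For depth $L$, teacher width $k$ and student width $m$, the known sample complexity is $O(Lkm)$. It drops to $O(Lk^2+Lm)$ when each neuron has a scale parameter. These upper bounds leave open whether the product $km$ is necessary, and whether scaling really helps. **Contributions.** We prove that the worst-case sample complexity of fully connected ReLU networks is $\Theta(km+Lk^2)$, for a fixed quantization, $\log^2m\lesssim k\le m$ and $3\le L\lesssim k$. The product of the widths must therefore be paid, but only once. For the lower bound we construct a teacher and a distribution on which all but an exponentially small fraction of the interpolators perform near chance until there are $\Omega(km)$ training points. At $k=\sqrt m$ and fixed depth, neuron scaling lowers the sample complexity from $\Theta(m^{3/2})$ to $\Theta(m)$.

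## 1 Introduction

One way to separate the bias of an architecture from the bias of an optimizer is to remove the optimizer. The Guess and Check rule of Chiang et al. (2023) draws weights at random until the network fits the training set. Buzaglo et al. (2024) proved that this rule adapts to narrow teachers. For input dimension $k$, teacher width $k$, student width $m$ and depth $L\ge3$, their bounds at constant error are

$$
O(Lkm)\ \text{ for vanilla networks},\qquad O(Lk^2+Lm)\ \text{ for scaled-neuron networks}. \tag{1}
$$

The first bound is the geometric mean of the teacher's and the student's parameter counts. It comes from one way of hiding the teacher inside the student, in which every weight from a redundant neuron to a teacher neuron is zero. A student has many other options. It can silence redundant neurons, cancel them against each other, amplify the teacher's signal, or remove noise in later layers. It also needs only to approximate the teacher. We show that these options can save a factor of the depth, and nothing more.

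**Contributions.** We work with ReLU networks whose parameters lie on a fixed integer grid.

- Theorem 4.1 gives a lower bound of $\Omega(km)$ samples. It concerns the actual test error of the sampled interpolator, and it holds for every training set of that size.
- Theorem 4.2 improves the vanilla bound in (1) to $O(km+Lk^2+Lm)$, for every teacher and distribution.
- Corollary 4.3 combines them. For $\log^2m\lesssim k\le m$ and $3\le L\lesssim k$, reaching error $\varepsilon$ takes

$$
\#\text{samples}=\Theta\!\left(\frac{km+Lk^2}{\varepsilon}\right). \tag{2}
$$

**Implications.** The geometric mean is the true rate at fixed depth. Over the whole range above, the vanilla bound in (1) is too large by exactly a factor of $\Theta(\min\{L,m/k\})$. The benefit of neuron scaling is also real: adding $O(m)$ parameters to a network with $\Theta(m^2)$ parameters can reduce its sample complexity by a factor of order $\sqrt m$.

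Section 3 reduces both directions to estimates of prior mass, and Section 4 states the results. Sections 5 and 6 cover earlier work and limitations. The proofs are in the appendices.

## 2 Preliminaries

**Notation.** We write $[n]=\{1,\dots,n\}$ and $\sigma(u)=\max\{u,0\}$, and set $\operatorname{sign}(0)=-1$. Logarithms are natural unless marked. Entropy, mutual information and relative entropy are denoted by $\mathsf H$, $\mathsf I$ and $\mathrm{KL}$.

**Data.** The training set $\mathcal S$ has $N$ i.i.d. points from a distribution $\mathcal D$ on $\mathbb R^k$, labeled by a teacher $h^\star$. The population error of $h$ is $\mathcal L_{\mathcal D}(h)=\mathbb P_{x\sim\mathcal D}(h(x)\ne h^\star(x))$, and its training error is $\mathcal L_{\mathcal S}(h)$.

**Hypothesis parameterization.** Fix an integer $q\ge1$, and let $\mathcal Q=\{-q,\dots,q\}$ and $Q=2q+1$. A *vanilla* network of depth $L$ has parameters in $\mathcal Q$ and computes

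$$
f^{(0)}=x,\qquad f^{(l)}=\sigma\big(W^{(l)}f^{(l-1)}+b^{(l)}\big)\ \ (1\le l<L),\qquad h(x)=\operatorname{sign}\big(W^{(L)}f^{(L-1)}+b^{(L)}\big).
$$

In a *scaled-neuron* network, each hidden neuron multiplies its weighted input by one more parameter from $\mathcal Q$ before adding its bias. The teacher and the student have the same type and depth. The teacher's hidden widths are at most $k$, and the student's all equal $m\ge k$. Asymptotic notation hides constants that depend on $Q$.

**Evaluation metrics.** The prior $\mathcal P$ is uniform over the student's parameters. The posterior $\mathcal P_{\mathcal S}$ is $\mathcal P$ conditioned on $\mathcal L_{\mathcal S}(h)=0$. Let $N^{\rm FC}(\varepsilon)$ be the least $N$ such that, for vanilla networks, every teacher and distribution satisfy

$$
\mathbb P_{\mathcal S\sim\mathcal D^N,\;h\sim\mathcal P_{\mathcal S}}\big(\mathcal L_{\mathcal D}(h)>\varepsilon\big)\le 0.01 .
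$$

Define $N^{\rm SFC}(\varepsilon)$ in the same way for scaled-neuron networks.

## 3 Two-Sided Bounds for Random Interpolating Hypotheses

Let $\tilde p=\mathcal P(\mathcal L_{\mathcal D}(h)=0)$ be the probability that a random student is teacher-equivalent.

**Lemma 3.1.** For every $\varepsilon\in(0,1)$,

$$
\mathbb P_{\mathcal S,\,h\sim\mathcal P_{\mathcal S}}\big(\mathcal L_{\mathcal D}(h)>\varepsilon\big)\le \frac{e^{-\varepsilon N}}{\tilde p}, \tag{3}
$$

and for every training set $\mathcal S$,

$$
\mathcal P_{\mathcal S}\big(\mathcal L_{\mathcal D}(h)\le\varepsilon\big)\le\frac{\mathcal P(\mathcal L_{\mathcal D}(h)\le\varepsilon)}{\mathcal P(\mathcal L_{\mathcal S}(h)=0)} . \tag{4}
$$

*Proof.* Almost surely $\mathcal P(\mathcal L_{\mathcal S}(h)=0)\ge\tilde p$. The expected prior mass of the interpolators with error above $\varepsilon$ is at most $(1-\varepsilon)^N$. This gives (3). Inequality (4) follows from the definition of conditioning. ∎

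Inequality (3) is a version of Lemma 3.2 of Buzaglo et al. (2024). Their Theorem 4.3 states that, for teacher widths $d_l^\star$ and student widths $d_l$,

$$
\frac{-\log\tilde p}{\log Q}\le\begin{cases}\sum_{l=1}^L(d_l^\star d_{l-1}+d_l^\star)&\text{for vanilla networks},\\[2pt] \sum_{l=1}^L(d_l^\star d_{l-1}^\star+2d_l)&\text{for scaled-neuron networks}.\end{cases} \tag{5}
$$

A small $\tilde p$ does not by itself imply poor generalization. To use (4), we must bound the mass of *all* students that beat chance, and show that fitting the training set is far more likely.

## 4 Sample Complexity of Quantized ReLU Nets

### 4.1 Main Results

**Theorem 4.1 (The product of the widths is necessary).** For every $Q$ and $\gamma\in(0,\frac12)$ there are $c,C>0$ with the following property. Suppose that

$$
C\log^2m\le k\le m,\qquad 3\le L\le k/C. \tag{6}
$$

Then there are a vanilla teacher with weights in $\{-1,0,1\}$ and a distribution $\mathcal D$ on integer points with $O(\log m)$ bits per coordinate such that

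$$
\mathcal P_{\mathcal S}\Big(\mathcal L_{\mathcal D}(h)\le\tfrac12-\gamma\Big)\le e^{-ckm}
$$

for every training set $\mathcal S\subseteq\operatorname{supp}\mathcal D$ with at most $ckm$ distinct points.

**Proof idea.** The input contains a sorted list of $\Theta(k)$ numbers and a query. The label tells whether an odd number of list entries lie below the query. The query is masked, so that no first-layer neuron can react to it nonlinearly. To beat chance, the student must therefore carry $\Omega(k\log m)$ bits about the list through its second weight matrix.

The input also has large nuisance coordinates. Their effect on just $O(\log m)$ active first-layer neurons hides the list, unless the outgoing weights of those neurons are far from uniform. Quantitatively, these weights must lose $\Omega(k\log m)$ of their entropy. As the nuisance moves along a line, $\Omega(m/\log m)$ disjoint groups of neurons turn on one after another. The chain rule adds their entropy losses, for a total of $\Omega(km)$. Finally, we attach tags to the inputs so that a student can memorize each training point with one parameter, and apply (4). The details are in Appendices A and B.

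**Theorem 4.2 (The product is paid only once).** For all $L\ge3$ and $m\ge k$, every vanilla teacher and every distribution satisfy

$$
-\log\tilde p\le\big(4(k+1)m+9L(k+1)^2+2Lm\big)\log Q .
$$

**Proof idea.** Next to its copy of the teacher, the student keeps $2k+2$ inhibitory neurons per layer. Their common value dominates the teacher's activations by a factor that doubles in each layer. The number of weights needed to silence a redundant ReLU then halves in each layer, from about $k$ down to one. These costs form a geometric series. The proof is in Appendix C.

**Corollary 4.3 (Tight sample complexity).** For every $Q$ there is a $C$ such that, under (6) and for $0<\varepsilon\le\frac18$,

$$
N^{\rm FC}(\varepsilon)=\Theta\!\left(\frac{km+Lk^2}{\varepsilon}\right).
$$

If also $k\ge\sqrt m$, then $N^{\rm SFC}(\varepsilon)=\Theta(Lk^2/\varepsilon)$.

The proof is in Appendix D.

### 4.2 Discussion: Comparing the Rates

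The following rates hold under (6) at constant error.

| Learning rule | Earlier upper bound | Worst-case rate |
|---|---|---|
| Posterior sampling, vanilla | $O(Lkm)$ | $\Theta(km+Lk^2)$ |
| Posterior sampling, scaled neurons | $O(Lk^2+Lm)$ | $\Theta(Lk^2)$ if $k\ge\sqrt m$ |
| Any width-$k$ interpolator | $O(Lk^2)$ | $\Theta(Lk^2)$ |

**Neuron scaling.** For $k\ge\sqrt m$ we have $N^{\rm FC}/N^{\rm SFC}=\Theta(1+m/(Lk))$. At fixed depth and $k=\lceil\sqrt m\rceil$, the two sample complexities are $\Theta(m^{3/2})$ and $\Theta(m)$. The gap occurs on a single task, because the teacher of Theorem 4.1 is also a scaled-neuron teacher with all scales equal to one.

**Depth.** When $L\ge m/k$, vanilla posterior sampling is within a constant factor of the best possible learner for the teacher class. In that range, neither scaling nor an explicit preference for narrow networks improves the worst-case rate.

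**Later layers.** The estimate behind Theorem 4.1, Proposition A.1, allows an arbitrary function after the second weight matrix. No choice of later layers, normalizations or activations gives accurate students more than $e^{-\Omega(km)}$ prior mass, provided those layers see the input only through that matrix.

## 5 Related Work

**Random interpolating neural networks.** The counting argument of Buzaglo et al. (2024) has been extended to label noise (Harel et al., 2024), Gibbs posteriors (Dziugaite and Roy, 2025), and deep ReLU networks with continuous weights (Madhow and Wang, 2026). The bound of Madhow and Wang also contains the product of teacher width, student width and depth. Their construction already switches off redundant ReLUs. It uses negative biases and small incoming weights, which constrains about $km$ parameters in every layer. The inhibitory neurons of Theorem 4.2 avoid this repeated cost.

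**Limits of posterior sampling.** Peleg and Hein (2024) observed empirically that width helps gradient descent but not Guess and Check. Alexander et al. (2025) proved that Guess and Check degrades to chance in matrix factorization as the width grows. Rubin et al. (2025) lower-bound the sample complexity of Bayesian networks through the prior probability of aligning with the target, in the spirit of (4). Their bound becomes trivial in the interpolation limit, and their estimates for deep networks are heuristic. Vaintrob and Hänni (2026) use a related quantity to characterize mean-field learnability up to polynomial factors. We know of no earlier lower bound that matches the product $km$ in (1), or that separates the two parameterizations.

**Proof techniques.** Recovering a number bit by bit from comparisons is the augmented indexing argument from communication complexity (see Miltersen et al., 1998). Lemma A.4 is a collision estimate in the style of the leftover hash lemma (Impagliazzo et al., 1989). Dividing an entropy deficit among blocks is familiar from Nisan and Zuckerman (1996). The subspace estimate in Lemma A.2 is that of Odlyzko (1988).

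## 6 Discussion

**Summary.** Redundancy biases a uniform prior toward narrow teachers, and for vanilla ReLU networks (2) gives the exact strength of this bias in the worst case. The excess over the teacher's own complexity is a single term $km$, which arises between the first two hidden layers.

**The hard distribution.** Our distribution is designed for the proof, and its coordinates have scales that differ by powers of $m$. It settles what can be proved from the existence of a narrow teacher alone. It does not exclude better rates for well-conditioned inputs or large margins.

**Remaining cases.** We do not determine the dependence on $Q$, or the rate outside (6). We treat the ReLU only, and count the input dimension as one of the teacher's widths. For scaled-neuron networks with $k\ll\sqrt m$, we do not settle whether the term $Lm$ is necessary.

## Appendix A: The Prior Mass of Accurate Students

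### A.1 Setting and Notation

Fix $\gamma\in(0,\frac12)$ and a positive integer $\kappa$ with

$$
\kappa\ge C_0\log^2m,\qquad 4(\kappa+1)\le k\le m. \tag{7}
$$

Here $C_0$ is large in terms of $Q$ and $\gamma$, so $m$ is large as well. Set

$$
B=\lfloor\log_2m\rfloor,\qquad n=\lceil40\log m\rceil,\qquad T=\Big\lfloor\frac m{140n}\Big\rfloor,\qquad M=m^{20},\qquad \eta=\frac\gamma{50}.
$$

**The teacher.** Split the input as $x=(z,y,a,t,\iota)$. The nuisance $z$, the mask $y$ and the list $a$ have $\kappa$ coordinates each. The masked query $t$ is a scalar, and the tag $\iota$ has the remaining $k-3\kappa-1$ coordinates. The query is $s=t-\sum_i\sigma(y_i)$. On inputs with $t\ge0$ and $a\ge0$, the teacher outputs the sign of

$$
\sigma(s)-\sigma(a_1)+\sum_{r=1}^{\kappa-1}(-1)^r\sigma(2s-a_r-a_{r+1}). \tag{8}
$$

Its first layer holds two copies of $\sigma(t)$ and of each $\sigma(y_i)$, and one copy of each $\sigma(a_r)$. Its second layer holds the $\kappa+1$ ReLUs in (8). All weights lie in $\{-1,0,1\}$, and all widths are at most $3\kappa+2\le k$. If $L>3$, one neuron per layer carries the positive part of (8) to the output.

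Suppose that $s\ge0$, the list is increasing, and $a_r$ is the entry nearest to $s$. Then only the first $r-1$ summands in (8) are nonzero, and (8) telescopes to $(-1)^{r-1}(s-a_r)$.

**The distribution $\mathcal D_0$.** All random choices below are independent.

1. Draw $\alpha,\beta\sim\mathcal N(0,I_\kappa)$, and draw $\tau\in[T]$ and $\zeta\in[M]^\kappa$ uniformly. Put $\bar z_i=\alpha+(i/T)\beta$ for $0\le i\le T$, and $z=\lfloor m^4M\bar z_\tau\rfloor+\zeta$.
2. Draw each $y_i$ uniformly from $\{\pm m^4,\pm2m^4,\dots,\pm m^6\}$.
3. Draw $v\in\{0,\dots,2^B-1\}^\kappa$ uniformly, and put $a_i=2^{B+2}i+2v_i$.
4. Draw $r\in[\kappa]$ and $\ell\in[B]$ uniformly. Let $\bar v$ be the $B$-bit number formed by the leading $\ell-1$ bits of $v_r$, then a one, then zeros. Put $s=2^{B+2}r+2\bar v-1$ and $t=s+\sum_i\sigma(y_i)$.
5. Draw $\iota$ from an arbitrary fixed distribution on $\{0,1\}^{k-3\kappa-1}$.

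The query and the list entries lie in $[0,m^2]$, and $a_r$ is the entry nearest to $s$. Moreover $s\ne a_r$, and $s<a_r$ exactly when the $\ell$-th bit of $v_r$ is one. Given $r$, predicting the label is therefore the same as predicting this bit.

**Proposition A.1.** There is $c_0=c_0(Q,\gamma)>0$ such that the following holds under (7). For every function $\Phi:\mathbb R^m\to\{\pm1\}$, the classifier

$$
x\mapsto\Phi\big(W^{(2)}\sigma(W^{(1)}x+b^{(1)})\big)
$$

has error at most $\frac12-\gamma$ on $\mathcal D_0$ with probability at most $e^{-c_0\kappa m}$ over uniform $W^{(1)},b^{(1)},W^{(2)}$.

**Proof outline.** Section A.2 shows that the first layer is generic with very high probability. Section A.3 bounds the information that passes one group of $n$ active neurons. Section A.4 sums over the groups.

### A.2 The First Layer

Let $w_j$, $w_j^y$ and $w_j^t$ be the weights of first-layer neuron $j$ on $z$, $y$ and $t$. Call the first layer *generic* if some $G\subseteq[m]$ with $|G|\ge m/2$ has two properties:

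- $|w_j\cdot w_{j'}|\le\eta\|w_j\|_2\|w_{j'}\|_2$ for all distinct $j,j'\in G$.
- Any $n$ of the vectors $w_j$, $j\in G$, are linearly independent modulo every prime $p\le m$.

**Lemma A.2.** The first layer is generic except with probability $e^{-c_1\kappa m}$, where $c_1=c_1(Q,\gamma)>0$.

*Proof.* Reveal $w_1,\dots,w_m$ in order. Discard $j$ if any of the following occurs:

1. $\|w_j\|_2^2<\kappa/2$.
2. $|w_j\cdot w_{j'}|>\eta\sqrt{\kappa/2}\,\|w_{j'}\|_2$ for some $j'<j$.
3. Modulo some prime $p\le m$, $w_j$ lies in the span of fewer than $n$ earlier vectors.

The indices that remain have both required properties.

A uniform element of $\mathcal Q$ is nonzero with probability at least $2/3$. It lies in a given residue class modulo a prime with probability at most $2/3$. In a subspace of dimension at most $n$, some $\kappa-n$ coordinates are determined by the others. These facts and Hoeffding's inequality bound the conditional probability of discarding $j$ by

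$$
e^{-\kappa/18}+2m\,e^{-\eta^2\kappa/(4q^2)}+m^{n+1}(2/3)^{\kappa-n}.
$$

By (7), this is at most $e^{-c'\kappa}$ for some $c'=c'(Q,\gamma)>0$. More than $m/2$ indices are therefore discarded with probability at most $2^me^{-c'\kappa m/2}$. ∎

From now on, fix a generic first layer and its set $G$. Let

$$
A_i=\{j\in[m]: w_j\cdot\bar z_{i'}\ge0\text{ for some }0\le i'\le i\},
$$

so that $A_0\subseteq A_1\subseteq\dots\subseteq A_T$. We call $\omega=(\alpha,\beta,\tau,y,\iota)$ the *context*. A context is *regular* if:

- (a) $\|\bar z_\tau\|_\infty\le m$;
- (b) $|w_j\cdot\bar z_\tau|\ge m^{-2}$ whenever $w_j\ne0$;
- (c) $w_j^y\cdot y+w_j^t\sum_i\sigma(y_i)\ne0$ whenever $w_j^t\ne0$;
- (d) $|G\cap(A_\tau\setminus A_{\tau-1})|\ge n$.

**Lemma A.3.** The context is regular with probability at least $1-\gamma/2$. In a regular context, for all $\zeta$, $v$ and $s\in[0,m^2]$, the output of the first layer is

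$$
\Gamma\zeta+\phi(v)+s\,d. \tag{9}
$$

Here the matrix $\Gamma$, the function $\phi$ and the vector $d$ are integer-valued and depend only on $\omega$. Their rows outside $A_\tau$ vanish, and row $j$ of $\Gamma$ equals $w_j$ for $j\in A_\tau\setminus A_{\tau-1}$. Furthermore,

$$
\|d\|_\infty\le q,\qquad\|\phi(v)-\phi(0)\|_\infty\le2q\kappa m,\qquad\|\Gamma\zeta+\phi(v)\|_\infty\le m^7M. \tag{10}
$$

*Proof.* Condition (a) fails with probability at most $2\kappa e^{-m^2/4}$. If $w_j\ne0$, then given $\tau$ the variable $w_j\cdot\bar z_\tau$ is Gaussian with variance at least one. Hence (b) fails with probability at most $1/m$.

Given the signs of $y$, the expression in (c) is linear in $y$. Its coefficients all vanish for at most one sign pattern. For any other pattern, it is zero with probability at most $m^{-2}$. Hence (c) fails with probability at most $m(2^{-\kappa}+m^{-2})\le2/m$.

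For (d), fix $\tau$. For $j\in G$, let $E_j$ be the event that the standard Gaussian pair $(w_j\cdot\alpha,w_j\cdot\beta)/\|w_j\|_2$ lies in

$$
\Big\{(\xi_1,\xi_2):\ 0<\xi_2\le1,\ \ -\tfrac{\tau}{T}\xi_2\le\xi_1<-\tfrac{\tau-1}{T}\xi_2\Big\}.
$$

This event implies $j\in A_\tau\setminus A_{\tau-1}$. The region lies in $[-1,1]^2$ and has area $1/(2T)$, so $\mathbb P(E_j)\ge1/(35T)$. The number $Z$ of these events that occur thus has mean at least $m/(70T)\ge2n$.

For distinct $j,j'\in G$, corresponding coordinates of the two pairs have correlation at most $\eta$ in absolute value. On $[-1,1]^4$, the ratio of their joint density to the product density is at most

$$
(1-\eta^2)^{-1}e^{2\eta/(1-\eta^2)}\le1+3\eta.
$$

Therefore $\operatorname{Var}Z\le\mathbb EZ+3\eta(\mathbb EZ)^2$, and Chebyshev's inequality gives $\mathbb P(Z<n)\le2/n+12\eta$. For large $m$, the four failure probabilities sum to at most $\gamma/2$.

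Now fix a regular context. There are three kinds of neurons.

- If $w_j\ne0$, the preactivation differs from $m^4M\,w_j\cdot\bar z_\tau$ by at most $q(k+1)M<m^2M$. By (b), it has the sign of $w_j\cdot\bar z_\tau$ for all $\zeta,v,s$.
- If $w_j=0$ and $w_j^t\ne0$, the expression in (c) is a nonzero multiple of $m^4$. The preactivation differs from it by at most $q(k+1)m^2<m^4$, so its sign is again constant.
- If $w_j=0$ and $w_j^t=0$, the output depends only on $v$.

Neurons of the first two kinds are identically zero or affine in $(\zeta,v,s)$. This proves (9) and the claims about rows. The first bound in (10) holds because $d_j\in\{0,w_j^t\}$. The second holds because $\sigma$ is 1-Lipschitz and $v$ moves each list entry by at most $2m$. The third holds because, under (a), all input coordinates have magnitude at most $2m^5M$. ∎

### A.3 One Group of Active Neurons

The next lemma says that a random combination of $n$ active neurons hides small additive changes. The function $\psi$ will account for the dependence on the query.

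**Lemma A.4.** Let the rows of $V\in\mathcal Q^{n\times\kappa}$ be linearly independent modulo every prime $p\le m$. Let $\varphi,\varphi',\psi:\mathcal Q^n\to\mathbb Z$ satisfy $|\varphi-\varphi'|\le m^4$. For fixed $\zeta$ and uniform $u\in\mathcal Q^n$, let $\pi$ and $\pi'$ be the mass functions of

$$
\big(u^\top V\zeta+\varphi(u),\ \psi(u)\big)\qquad\text{and}\qquad\big(u^\top V\zeta+\varphi'(u),\ \psi(u)\big).
$$

Then $\mathbb E_\zeta\|\pi-\pi'\|_2^2\le m^{-12}/M$ for uniform $\zeta\in[M]^\kappa$.

*Proof.* Draw $u,u'$ independently and put $g=V^\top(u-u')$, so that $\|g\|_\infty\le2q^2n\le m$. Define

$$
\delta(g)=\max\Big\{\big|\mathbb P_\zeta(g\cdot\zeta=e)-\mathbb P_\zeta(g\cdot\zeta=e')\big|:\ e,e'\in\mathbb Z,\ |e-e'|\le m^4\Big\}.
$$

Write

$$
\|\pi-\pi'\|_2^2=\big(\langle\pi,\pi\rangle-\langle\pi,\pi'\rangle\big)+\big(\langle\pi',\pi'\rangle-\langle\pi',\pi\rangle\big).
$$

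Each inner product is a collision probability over $u,u'$. Averaging over $\zeta$ first gives $\mathbb E_\zeta\|\pi-\pi'\|_2^2\le2\,\mathbb E\,\delta(g)$. We consider three cases.

*Case 1: $g=0$.* The map $V^\top$ is injective, so this has probability $Q^{-n}$. Here $\delta(g)\le1$.

*Case 2: $g\ne0$, and either its entries share a prime factor or $\pm g$ is a coordinate vector.* A shared prime $p$ is at most $m$ and forces $u\equiv u'\pmod p$. This case therefore has probability at most $m(2/3)^n+2\kappa Q^{-n}\le3m(2/3)^n$. Conditioning on all but one coordinate of $\zeta$ gives $\delta(g)\le1/M$.

*Case 3: the entries of $g$ have gcd one, and at least two are nonzero.* Choose $\xi\in\mathbb Z^\kappa$ with $g\cdot\xi=1$, and let $i_0$ maximize $|g_i|$. Reduce the other coordinates of $\xi$ modulo $|g_{i_0}|$, adjusting $\xi_{i_0}$ to keep $g\cdot\xi=1$. Then $\|\xi\|_1\le2\kappa m\le m^2$.

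Translation by $\xi'=(e'-e)\xi$ maps the solutions of $g\cdot\zeta=e$ injectively to solutions of $g\cdot\zeta=e'$. Hence

$$
\mathbb P(g\cdot\zeta=e)-\mathbb P(g\cdot\zeta=e')\le\sum_i\mathbb P\big(g\cdot\zeta=e,\ \zeta_i+\xi_i'\notin[M]\big)\le\sum_i\frac{|\xi_i'|}M\cdot\frac1M\le\frac{m^6}{M^2}.
$$

The factor $1/M$ comes from a nonzero entry of $g$ other than the $i$-th. By symmetry, $\delta(g)\le m^6/M^2$.

Since $3^{-n}\le m^{-43}$ and $(2/3)^n\le m^{-16}$, the three cases give

$$
2\,\mathbb E\,\delta(g)\le\frac2M\big(m^{-23}+3m^{-15}+m^{-14}\big)\le\frac{m^{-12}}M .\qquad∎
$$

Let $W$ be any random matrix in $\mathcal Q^{m\times m}$ that is independent of the input. For $A\subseteq[m]$, let $W_A$ denote its columns in $A$, and define their entropy deficit

$$
F(A)=m|A|\log Q-\mathsf H(W_A).
$$

Adding a column raises the entropy by at most $m\log Q$, so $F$ is nonnegative and monotone. Let $\frac12-\operatorname{adv}(\omega,\zeta)$ be the error probability of $\Phi(Wf^{(1)}(x))$ given $(\omega,\zeta)$. This probability is over $W,v,r,\ell$.

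**Lemma A.5.** In every regular context,

$$
\kappa B\;\mathbb E_\zeta\big[\operatorname{adv}(\omega,\zeta)^2\big]\le F(A_\tau)-F(A_{\tau-1})+2 .
$$

*Proof.* Choose $J\subseteq G\cap(A_\tau\setminus A_{\tau-1})$ with $|J|=n$, and put $O=A_\tau\setminus J$. In the notation of (9), define $Y=(Y_1,\dots,Y_m)$ by

$$
Y_i=\Big(W_{i,J}\big(\Gamma_J\zeta+\phi_J(v)\big)+W_{i,O}\big(\phi_O(v)-\phi_O(0)\big),\ \ W_{i,J}\,d_J\Big).
$$

For fixed $\zeta$, we bound $I_\zeta=\mathsf I(v;Y\mid W_O)$ from both sides.

*Lower bound.* By (9), the pair $(Y,W_O)$ determines $Wf^{(1)}(x)$ for every query $s$. The query associated with $(r,\ell)$ depends only on the first $\ell-1$ bits of $v_r$. The classifier therefore yields a guess of the $\ell$-th bit from those bits and $(Y,W_O)$. Let this guess have error $\frac12-\operatorname{adv}_{r\ell}$.

By the inequalities of Fano and Pinsker, the conditional entropy of that bit is at most $\log2-2\operatorname{adv}_{r\ell}^2$. Since $v$ is uniform and independent of $W_O$, the chain rule and Jensen's inequality give

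$$
I_\zeta\ge2\sum_{r,\ell}\operatorname{adv}_{r\ell}^2\ge2\kappa B\operatorname{adv}(\omega,\zeta)^2. \tag{11}
$$

*Upper bound.* Fix also $v$ and $W_O=o$. Let $D(o)$ be the relative entropy of the conditional law of $W_J$ from the uniform law. Since $O\supseteq A_{\tau-1}$,

$$
\mathbb E\,D(W_O)=F(A_\tau)-F(O)\le F(A_\tau)-F(A_{\tau-1}). \tag{12}
$$

Let $\mu$ be the conditional law of $Y$. Let $\pi=\pi_1\otimes\dots\otimes\pi_m$ be the law that $Y$ would have if $W_J$ were uniform. Data processing gives $\mathrm{KL}(\mu\|\pi)\le D(o)$. At $v=0$, all the $\pi_i$ equal a single law $\pi_0$, which does not depend on $o$.

By (10), the first coordinate of $Y_i$ has magnitude at most $qnm^7M+m^4$, and the second at most $q^2n$. All these laws are thus supported on a fixed set $\mathcal Y$ with $|\mathcal Y|\le m^9M$. Put

$$
\nu=\Big(1-\frac1m\Big)\pi_0+\frac1m\operatorname{Unif}(\mathcal Y).
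$$

Apply the change-of-measure inequality $\mathbb E_\mu f\le\mathrm{KL}(\mu\|\pi)+\log\mathbb E_\pi e^f$ to $f=\log(\pi/\nu^{\otimes m})$. It gives

$$
\mathrm{KL}(\mu\|\nu^{\otimes m})=\mathrm{KL}(\mu\|\pi)+\mathbb E_\mu f\le2D(o)+\sum_{i=1}^m\log\sum_{\mathcal Y}\frac{\pi_i^2}\nu . \tag{13}
$$

By the triangle inequality in $\ell_2$ with weights $1/\nu$,

$$
\Big(\sum_{\mathcal Y}\frac{\pi_i^2}\nu\Big)^{1/2}\le\Big(1-\frac1m\Big)^{-1/2}+\sqrt{m|\mathcal Y|}\,\|\pi_i-\pi_0\|_2\le1+\frac1m+\sqrt{m^{10}M}\,\|\pi_i-\pi_0\|_2 .
$$

Replacing $v$ by $0$ changes the first coordinate of $Y_i$ by at most $qm\cdot2q\kappa m\le m^4$, and this change does not depend on $\zeta$. Lemma A.4 therefore applies with $V=\Gamma_J$, and gives $\mathbb E_\zeta\|\pi_i-\pi_0\|_2\le m^{-6}M^{-1/2}$. Each logarithm in (13) thus has mean at most $4/m$ over $\zeta$.

Since $\nu$ does not depend on $v$, we have $I_\zeta\le\mathbb E_{v,W_O}\mathrm{KL}(\mu\|\nu^{\otimes m})$. The pair $(v,W_O)$ is independent of $\zeta$, so (12) and (13) give

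$$
\mathbb E_\zeta I_\zeta\le2\big(F(A_\tau)-F(A_{\tau-1})\big)+4.
$$

Combining this with (11) proves the lemma. ∎

### A.4 Proof of Proposition A.1

Fix a generic first layer. Let $\mathcal E$ be the set of matrices $W^{(2)}$ for which the error is at most $\frac12-\gamma$, and suppose it is nonempty. Take $W$ uniform on $\mathcal E$. The prior probability of $\mathcal E$ is then $e^{-K}$, where $K=F([m])$.

We have $\mathbb E\operatorname{adv}\ge\gamma$. By Lemma A.3, irregular contexts contribute at most $\gamma/4$ to this mean. Jensen's inequality gives

$$
\mathbb E\big[\mathbf 1_{\{\omega\text{ regular}\}}\operatorname{adv}^2\big]\ge\gamma^2/4.
$$

For fixed $\alpha,\beta$, the increments $F(A_i)-F(A_{i-1})$ are nonnegative and sum to at most $K$. Since $\tau$ is uniform on $[T]$, averaging Lemma A.5 yields

$$
\frac{\gamma^2\kappa B}4\le\frac KT+2 .
$$

Now $TB=\Omega(m)$, and $\gamma^2\kappa B\ge16$ for large $C_0$. Hence $K=\Omega(\gamma^2\kappa m)$. Adding the failure probability from Lemma A.2 completes the proof. ∎

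## Appendix B: Proof of Theorem 4.1

Let $c_0$ be the constant of Proposition A.1 for $\gamma/2$. Set

$$
\lambda=\frac{\gamma^2}{100\log Q},\qquad\kappa=\lfloor\lambda k\rfloor,\qquad m'=\big\lfloor m\min\{1,c_0\lambda/2\}\big\rfloor,\qquad\Lambda=\gamma^2m'k .
$$

For large $C$, condition (6) implies (7). It also gives $\Lambda\le c_0\kappa m$ and $\Lambda\ge c''km$ for some $c''=c''(Q,\gamma)>0$. We use the teacher (8).

**Tags.** Split the tag into an address of length $\kappa$ and a position of length $k'=k-4\kappa-1\ge k/2$. Choose distinct addresses $\chi_1,\dots,\chi_{m'}\in\{0,1\}^\kappa$, each with $\lfloor\kappa/2\rfloor$ ones. There are enough such vectors by (7). The tags are the $U=m'k'$ pairs $(\chi_j,e_i)$, where $e_i\in\mathbb R^{k'}$ is a coordinate vector. In $\mathcal D_0$, let the tag be uniform on these pairs.

**Few students are accurate.** Condition on all parameters other than $W^{(1)},b^{(1)},W^{(2)}$. They define a function $\Phi$, so Proposition A.1 gives

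$$
\mathcal P\big(\mathcal L_{\mathcal D_0}(h)\le\tfrac12-\tfrac\gamma2\big)\le e^{-\Lambda}.
$$

For each tag, independently draw one input from $\mathcal D_0$ conditioned on that tag. Let $\mathcal D$ be uniform on these $U$ inputs. For fixed $h$, the error $\mathcal L_{\mathcal D}(h)$ is an average of $U$ independent indicators, with mean $\mathcal L_{\mathcal D_0}(h)$. If this mean exceeds $\frac12-\frac\gamma2$, Hoeffding's inequality shows that $\mathcal L_{\mathcal D}(h)\le\frac12-\gamma$ has probability at most $e^{-\gamma^2U/2}\le e^{-\Lambda/4}$.

Average over $h\sim\mathcal P$ and apply Markov's inequality. With probability at least $\frac12$ over the choice of $\mathcal D$,

$$
\mathcal P\big(\mathcal L_{\mathcal D}(h)\le\tfrac12-\gamma\big)\le4e^{-\Lambda/4}. \tag{14}
$$

Except with probability $2U\kappa e^{-m^2/4}<\frac12$, all $U$ inputs satisfy condition (a), so their coordinates have magnitude at most $2m^{25}$. Fix a $\mathcal D$ with both properties.

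**Many students interpolate.** Let $\mathcal S$ contain $N'$ distinct points from the support of $\mathcal D$. Their tags are distinct. Fix the following parameters.

1. For $j\le m'$, first-layer neuron $j$ has zero bias and zero weights on $z,y,a,t$. Its address weights are $0$ where $\chi_j$ is one, and $-q$ elsewhere.
2. For each training point with tag $(\chi_j,e_i)$, the weight of neuron $j$ on position $i$ is $1$ if the label is positive, and $0$ otherwise.
3. One second-layer neuron sums these $m'$ neurons. One neuron in each later layer, including the output, copies this sum.

Consider the training point with tag $(\chi_j,e_i)$. For $j'\ne j$, the address $\chi_j$ has a one where $\chi_{j'}$ has a zero. The preactivation of neuron $j'$ is then at most $q-q=0$. Neuron $j$ outputs the bit stored in step 2. Every such student therefore interpolates, and

$$
-\log\mathcal P(\mathcal L_{\mathcal S}(h)=0)\le\big(m'(4\kappa+2)+N'+L(m+1)\big)\log Q .
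$$

The first term contributes at most $5\lambda m'k\log Q=\Lambda/20$. The other two together contribute at most $\Lambda/20$ when $N'\le ckm$ and $L\le k/C$, for small $c$ and large $C$. By (4) and (14),

$$
\mathcal P_{\mathcal S}\big(\mathcal L_{\mathcal D}(h)\le\tfrac12-\gamma\big)\le4e^{-\Lambda/4+\Lambda/10}\le e^{-ckm},
$$

after a final adjustment of $c$ and $C$. ∎

## Appendix C: Proof of Theorem 4.2

Pad the teacher with zero neurons so that its hidden widths equal $k$. If $m<3k+2$, the student has at most $Lm(m+1)\le9L(k+1)^2$ parameters. One setting of them computes the teacher, which proves the bound. Assume from now on that $m\ge3k+2$.

Let $f_\star^{(l)}(x)$ be the teacher's activations, and put $R_l(x)=\max\{1,\|f_\star^{(l)}(x)\|_\infty\}$. Then $R_{l+1}\le q(k+1)R_l$. Divide each hidden layer of the student into $k$ copy neurons, $2k+2$ inhibitory neurons, and the remaining spare neurons.

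We describe an event on which the following invariant holds for all $x$ and all $2\le l\le L-1$:

> In layer $l$, the copy neurons output $f_\star^{(l)}(x)$, the spare neurons output zero, and the inhibitory neurons share a value $u_l(x)\ge2^{l-2}R_l(x)$.

**Layers 1 and 2.** Fix the whole first layer, so that the copy neurons follow the teacher and all others output zero. In layer 2, fix all biases and all weights leaving the first-layer copy neurons. Use the teacher's values for copy neurons, zero for spare neurons, and $q$ for inhibitory neurons. Then $u_2=q(1+\|f_\star^{(1)}\|_1)\ge R_2$, so the invariant holds for $l=2$. We have fixed $2m(k+1)$ parameters.

**Layer $l+1$, for $2\le l\le L-2$.** Weights leaving the spare neurons of layer $l$ have no effect and remain free.

A copy neuron takes the teacher's weights and bias, and has weight zero on the inhibitory neurons. An inhibitory neuron has weight $q$ on each inhibitory neuron, weight zero on the copy neurons, and zero bias. Thus

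$$
u_{l+1}=2q(k+1)u_l\ge2^{l-1}R_{l+1}.
$$

This fixes $(3k+2)(3k+3)\le9(k+1)^2$ parameters.

Let $j_l=\lceil(k+1)2^{2-l}\rceil$. For each spare neuron, require that its first $j_l$ inhibitory weights equal $-q$, and that its other inhibitory weights have a nonpositive sum. By the symmetry of $\mathcal Q$, this has probability at least $\frac12Q^{-j_l}\ge Q^{-j_l-1}$. Whatever its other parameters are, its preactivation is at most

$$
q(k+1)R_l-qj_lu_l\le0 .
$$

The invariant therefore passes to layer $l+1$.

**Output and count.** Fix $3k+3$ output parameters as for a copy neuron. The student now equals the teacher on all of $\mathbb R^k$. Our requirements concern disjoint sets of parameters, and

$$
\sum_{l=2}^{L-2}(j_l+1)\le2(k+1)+2L.
$$

Hence

$$
\frac{-\log\tilde p}{\log Q}\le2m(k+1)+9L(k+1)^2+m\big(2(k+1)+2L\big).\qquad∎
$$

## Appendix D: Proof of Corollary 4.3

**Upper bounds.** Under (6) we have $Lm\le km$, so (3) and Theorem 4.2 give $N^{\rm FC}(\varepsilon)=O((km+Lk^2)/\varepsilon)$. If $k\ge\sqrt m$, then (3) and (5) give $N^{\rm SFC}(\varepsilon)=O(Lk^2/\varepsilon)$.

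**The lower bound $km/\varepsilon$.** Take $\mathcal D$ and $c$ from Theorem 4.1 with $\gamma=\frac14$, and enlarge $C$ so that $ckm\ge4$. Pick $x_0\in\operatorname{supp}\mathcal D$ and let $\mathcal D_\varepsilon=4\varepsilon\mathcal D+(1-4\varepsilon)\delta_{x_0}$.

If $N\le ckm/(16\varepsilon)$, a sample from $\mathcal D_\varepsilon$ has at most $1+ckm/4\le ckm/2$ distinct points in expectation. With probability at least $\frac12$ it has at most $ckm$ distinct points, and Theorem 4.1 applies. Hence, with probability at least $\frac12(1-e^{-4})>0.01$, the sampled interpolator satisfies

$$
\mathcal L_{\mathcal D_\varepsilon}(h)\ge4\varepsilon\,\mathcal L_{\mathcal D}(h)>\varepsilon .
$$

**The lower bound $Lk^2/\varepsilon$.** Ehrenfeucht et al. (1989) proved that learning a class of VC dimension $\Delta\ge2$ to error $\varepsilon\le\frac18$, with failure probability at most $0.01$, requires at least $(\Delta-1)/(32\varepsilon)$ samples. This holds for randomized learners too. It remains to show that the teachers shatter $\Omega(Lk^2)$ points.

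Let $k_0=\lfloor k/5\rfloor$, so that $L\le k_0$ for large $C$. Consider the inputs made of three one-hot blocks of length $k_0$,

$$
(x^1,x^2,x^3)=(e_i,e_j,e_l),\qquad i,j\in[k_0],\ \ l\in[L-1],
$$

padded with zeros. Assign them arbitrary bits $\theta_{ijl}\in\{0,1\}$. Each hidden layer $l'$ copies the three blocks, and has $k_0$ further neurons

$$
\sigma\Big(\sum_{j'}\theta_{i'j'l'}\,x^2_{j'}-\sum_{i''\ne i'}x^1_{i''}-\sum_{l''\ne l'}x^3_{l''}\Big),\qquad i'\in[k_0].
$$

Such a neuron outputs $\theta_{ijl}$ if $(i',l')=(i,l)$, and zero otherwise. One more neuron per layer keeps the running sum of these outputs. The final output is then positive exactly when $\theta_{ijl}=1$.

This network has width $4k_0+1\le k$ and weights in $\{-1,0,1\}$. The VC dimension of the teacher class is therefore at least $(L-1)k_0^2$. Setting all scales to one gives the same bound for scaled-neuron teachers. ∎
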